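\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rg}{\mathcal{R}}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\dA}{\mathfrak{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\di}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Id}{Id}

\title{\textbf{Second Shape Derivatives for Nonlocal Interface Identification with Sharply Truncated Kernels}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
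\maketitle
\small
\noindent\textbf{Abstract.}
Schuster and Schulz derived the second shape derivative of a nonlocal interface identification problem under a hypothesis that excludes a jump of the kernel at the horizon. We remove this restriction for bounded kernels and for symmetric kernels of fractional type. We assume that the partial kernels obey natural bounds on two derivatives before truncation, that the state equation is coercive and that the data lie in $H^2\cap L^\infty$. In dimension $d\ge3$, the reduced tracking functional is then twice continuously Fr\'echet differentiable with respect to Lipschitz deformations at every measurable decomposition of the domain. For $d=2$ the same holds if the indicator functions of the subdomains lie in $H^{1/4}$. The derivatives contain additional integrals over the horizon. Counterexamples in both kernel classes show that the exponent $1/4$ cannot be lowered and that, for $d=2,3$, a third derivative need not exist even at a spherical interface.\\
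\textbf{Keywords.} shape optimization, second shape derivative, nonlocal convection-diffusion, truncated kernels.
\normalsize

\section{Introduction}
In nonlocal diffusion models, two points interact if their distance is less than a horizon $\delta$. The most common kernels are a constant or a power of the distance, multiplied by the indicator function of a ball \cite{Du}. If the kernel and the forcing term change across an unknown interface, one can try to recover this interface from measurements by shape optimization.

The first shape derivative of this problem was obtained by Schuster, Vollmann and Schulz \cite{SVS}. Schuster and Schulz \cite[Corollary 6.12]{SS} then derived the second directional shape derivative, for $d\in\{2,3\}$ and $C^2$ vector fields, and used it in a Newton-like method. Their Assumption (S1) requires the partial kernels to be of class $W^{2,\infty}$ away from the diagonal, hence continuously differentiable across the horizon. Sharply truncated kernels do not have this property. This concerns both kernels of the experiments in \cite{SS}, and also \cite[Example 6.5]{SS}, where the kernel is differentiated without its cut-off. The first preprint version of \cite{SVS} does move the interaction sets, but it adds a Laplacian to the model and uses a formal Lagrangian argument of first order. Related results are the second variations of nonlocal perimeters \cite{FFMMM} and of the fractional torsion energy \cite{GNR}, and the first derivative of truncated fractional models with respect to the number $\delta$ \cite{BG,BGD}.

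In this work, we impose the smoothness hypothesis of \cite{SS} only on the kernels \emph{before} truncation. For a coercive state equation and data in $H^2\cap L^\infty$, Theorem \ref{thm:main} shows that the reduced functional is of class $C^2$ on a ball of Lipschitz vector fields, and it gives both derivatives explicitly. No regularity of the subdomains is needed if $d\ge3$, or if the kernels are continuous at the horizon as in \cite{SS}. In the remaining planar case we need indicator functions in $H^{1/4}$, which holds for all sets of finite perimeter. For $d\in\{2,3\}$, finite perimeter and smoother kernels and data, the second derivative is H\"older continuous with every exponent below $(d-1)/2$. We also prove that the exponent $1/4$ is optimal, that two is the largest integer order of differentiability that holds in general for $d\in\{2,3\}$, and that the new horizon terms cannot be omitted.

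The difficulty is that two derivatives of the cut-off produce the derivative of a surface measure. We control it by the decay of the Fourier transform of the sphere, an idea that we take from the theory of distance sets \cite{Falconer,MS}. This requires bounded states and, in the plane, a quarter of a derivative. We prove both for rough subdomains and every fractional order.

Sections \ref{sec:frame} and \ref{sec:problem} contain the nonlocal setting and the identification problem, and Section \ref{sec:basics} collects tools from shape optimization. In Section \ref{sec:lagr} we give conditions on the bilinear form under which a Lagrangian yields the second derivative. These are verified in Section \ref{sec:derive}, which leads to the main theorem. Section \ref{sec:examples} contains the counterexamples. The longer proofs are in the appendix.

\section{Nonlocal Framework}\label{sec:frame}
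Let $d\ge2$, let $\Omega\subset\R^d$ be bounded and open, and let $\delta>0$. We consider the Dirichlet problem
\[
\int_{\R^d}u(x)\gamma(x,y)-u(y)\gamma(y,x)\,dy=f(x)\ \text{ on }\Omega,\qquad u=0\ \text{ on }\R^d\setminus\Omega,
\]
with a kernel $\gamma(x,y)=\varphi(x,y)K(x-y)$, where $K:=\chi_{B_\delta}$ and $B_r$ is the open Euclidean ball of radius $r$ around $0$. We write
\[
[u](x,y):=u(x)-u(y),\qquad (g\otimes h)(x,y):=g(x)h(y),\qquad \Delta_hu:=u(\cdot+h)-u .
\]
Function spaces are taken over $\R^d$ unless stated otherwise. We set $H^0:=L^2$ and, for $0<\tau<1$, use the norm $\|u\|_{H^\tau}^2=\|u\|_{L^2}^2+\iint[u]^2|x-y|^{-d-2\tau}$. The letters $c,C$ denote positive constants, and $\langle\zeta\rangle:=(1+|\zeta|^2)^{1/2}$.

Every kernel satisfies $0\le\gamma\le Cw$. The weight $w$, the order $s$ and the energy density $E$ depend on the kernel class:
\begin{itemize}
\item \emph{Integrable kernels:} $s:=0$, $w:=1$ and $E(u,v):=u(x)[v]$. Symmetry is not required.
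\item \emph{Singular symmetric kernels:} $s\in(0,1)$, $w:=|x-y|^{-d-2s}$ and $E(u,v):=\frac12[u][v]$. Here $\gamma$ is symmetric, and there is $\eps_0\in(0,\delta]$ with $\gamma\ge cw$ for $|x-y|<\eps_0$.
\end{itemize}
The form $A(u,v):=\iint E(u,v)\gamma\,dy\,dx$ is bounded on $H^s\times H^s$.

\begin{definition}
Let $H:=\{u\in H^s:u=0\text{ a.e. outside }\Omega\}$. A weak solution is a function $u\in H$ with $A(u,z)=\int_\Omega fz\,dx$ for all $z\in H$.
\end{definition}

\begin{remark}\label{rem:coercive}
In either class, $A$ is coercive on $H$ if $\gamma$ is symmetric and $\gamma\ge cw$ for $|x-y|<\eps_0$. Indeed, a telescoping sum gives $\|u\|_{L^2}\le C\|\Delta_hu\|_{L^2}$ for $u\in H$ and $\eps_0/2<|h|<\eps_0$. Moreover, for $s>0$ the pairs with $|x-y|\ge\eps_0$ contribute at most $C\|u\|_{L^2}^2$ to $\|u\|^2_{H^s}$.
\end{remark}

\section{The Interface Identification Problem}\label{sec:problem}
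Let $\Omega_1\subset\Omega$ be measurable, $\Omega_2:=\Omega\setminus\Omega_1$, $\Omega_0:=\R^d\setminus\Omega$ and $\chi_i:=\chi_{\Omega_i}$. The symbol $\Gamma$ stands for this decomposition. We set
\[
\varphi:=\sum_{i,j=0}^2\varphi_{ij}\,\chi_i\otimes\chi_j,\qquad \gamma_\Gamma(x,y):=\varphi(x,y)K(x-y),\qquad f:=f_1\chi_1+f_2\chi_2 .
\]
The partial kernels $\varphi_{ij}$ are given on $Z:=\{0<|x-y|<2\delta\}$ and satisfy $0\le\varphi_{ij}\le Cw$ for $|x-y|<\delta$. In the singular class we also require $\varphi_{ij}(x,y)=\varphi_{ji}(y,x)$, and $\varphi_{ij}\ge cw$ for $|x-y|<\eps_0$. Let $A_\Gamma$ be the form of $\gamma_\Gamma$.

\medskip\noindent\textbf{Assumption (A0):} The form $A_\Gamma$ is coercive on $H$, and $f_1,f_2,\bar u\in H^2\cap L^\infty$.

\medskip\noindent
Coercivity is automatic for singular kernels, and $H^2\subset L^\infty$ if $d\le3$. With the weak solution $u(\Gamma)$, the reduced functional is
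\[
J^{red}(\Gamma):=\frac12\int_\Omega(u(\Gamma)-\bar u)^2\,dx .
\]
The problem in \cite{SS} also contains a perimeter regularization. It does not involve the kernel and is differentiated separately there, so we leave it out.

\section{Tools from Shape Optimization}\label{sec:basics}
We use Lipschitz perturbations of the identity (see \cite[Chapter 5]{HP}). These include the piecewise linear fields of a finite element method. Let
\[
\Theta:=\{V\in W^{1,\infty}(\R^d,\R^d):V=0\text{ on }\Omega_0\},\qquad\|V\|:=\|V\|_{L^\infty}+\operatorname{Lip}(V),
\]
and let $\U\subset\Theta$ be an open ball around $0$ of radius at most $1/2$. For $\theta\in\U$, the map $T_\theta:=\Id+\theta$ is a bi-Lipschitz bijection of $\R^d$ with $T_\theta(\Omega)=\Omega$. Its Jacobian $\xi_\theta:=\det DT_\theta$ is a polynomial in $\theta$ with values in $L^\infty$. We write $g^\theta:=g\circ T_\theta^{-1}$, and $T_\theta\Gamma$ for the decomposition into the sets $T_\theta(\Omega_i)$. On $\R^{2d}$ we use the conventions $T_\theta(x,y):=(T_\theta x,T_\theta y)$ and $V(x,y):=(V(x),V(y))$.

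\begin{definition}[Shape Derivatives]\label{def:shape}
We set $\J(\theta):=J^{red}(T_\theta\Gamma)$ and denote its Fr\'echet derivatives by $\J'$ and $\J''$. For $V,W\in\Theta\cap C^2(\R^d,\R^d)$, the first and second shape derivatives in the sense of \cite{SS} are
\begin{align*}
D_\Gamma J^{red}(\Gamma)[V]&:=\frac{d}{dt}\Big|_{t=0^+}J^{red}(T_{tV}\Gamma),\\
D^2_\Gamma J^{red}(\Gamma)[V,W]&:=\frac{d}{dt}\Big|_{t=0^+}D_\Gamma J^{red}(T_{tW}\Gamma)[V],
\end{align*}
provided that they exist for all such fields and are continuous and linear in each of them.
\end{definition}

If $\J\in C^1$, then $D_\Gamma J^{red}(T_{tW}\Gamma)[V]=\J'(tW)[V\circ T_{tW}]$. For $V\in C^2$, the curve $t\mapsto V\circ T_{tW}$ is differentiable in $\Theta$. Hence $\J\in C^2$ implies that the second shape derivative exists and has the known structure \cite{NP}
\begin{equation}\label{eq:structure}
D_\Gamma^2J^{red}(\Gamma)[V,W]=\J''(0)[V,W]+\J'(0)[DV\,W].
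\end{equation}

Let $C_b^k(\U;X)$ be the space of $C^k$ maps into a Banach space $X$ whose derivatives of orders $0,\dots,k$ are bounded. This space is complete. So if a map $\U\to X$ depends linearly and, for each $\theta$, continuously on a function $g$, then a bound $C\|g\|$ for its $C^k_b$ norm extends from a dense set of $g$ to all $g$. We refer to this step by the words \emph{by density}.

\begin{lemma}\label{lem:basic}
Let $0\le\tau<1$.
\begin{enumerate}[(i)]
\item If $g\in W^{k,p}(\R^n)$ with $n\in\{d,2d\}$, $k\ge0$ and $1\le p<\infty$, then $\theta\mapsto g\circ T_\theta$ belongs to $C_b^k(\U;L^p(\R^n))$, and its derivatives are given by the chain rule.
\item The maps $(\theta,g)\mapsto g\circ T_\theta^{\pm1}$ are continuous from $\U\times H^\tau$ to $H^\tau$ and bounded by $C\|g\|_{H^\tau}$. Moreover, $\|ag\|_{H^\tau}\le C\|a\|_{W^{1,\infty}}\|g\|_{H^\tau}$.
\item Multiplication is a bounded bilinear map on $H^\tau\cap L^\infty$. If $g_n\to g$ and $h_n\to h$ in $H^\tau$ and both sequences are bounded in $L^\infty$, then $g_nh_n\to gh$ in $H^\tau$.
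\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) holds for $g\in C_c^\infty$ by Taylor's formula. A change of variables bounds the $C_b^k$ norm by $C\|g\|_{W^{k,p}}$, and we conclude by density. The bounds in (ii) and (iii) follow from a change of variables and from $[gh]=g(x)[h]+h(y)[g]$. This identity and dominated convergence also give the convergence in (iii). For the continuity in (ii) it suffices to take $g\in C_c^\infty$. Then $g\circ T_\theta^{\pm1}$ is bounded in $H^1$ and Lipschitz in $\theta$ with values in $L^2$, and we interpolate.
\end{proof}

The first two derivatives of $\theta\mapsto(g\circ T_\theta)\det DT_\theta$ at $0$, on $\R^d$ or on $\R^{2d}$, are
\begin{align*}
g'_V&:=\nabla g\cdot V+g\di V,\\
g''_{V,W}&:=D^2g[V,W]+(\nabla g\cdot V)\di W+(\nabla g\cdot W)\di V+g\big(\di V\di W-\tr(DV\,DW)\big).
\end{align*}
For $f$ and $\varphi$ these expressions are formed piecewise, from $f_i$ on $\Omega_i$ and from $\varphi_{ij}$ on $\Omega_i\times\Omega_j$.

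\section{Second Shape Derivative via a Lagrangian}\label{sec:lagr}
As in \cite{SS}, we pull the problem back to the reference decomposition. For $u,v\in H$ let
\begin{gather*}
A(\theta,u,v):=A_{T_\theta\Gamma}(u^\theta,v^\theta),\qquad F(\theta,v):=\sum_{i=1,2}\int_{\Omega_i}(f_i\circ T_\theta)\,v\,\xi_\theta\,dx,\\
J(\theta,u):=\frac12\int_\Omega(u-\bar u\circ T_\theta)^2\xi_\theta\,dx,\qquad \G(\theta,u,v):=J(\theta,u)+A(\theta,u,v)-F(\theta,v).
\end{gather*}
By Lemma \ref{lem:basic}, $F$ and $J$ are of class $C^2$. We will not have two derivatives of $A$ on the whole energy space. Instead, we ask for one derivative on $H$ and for a second one only at the solutions.
\begin{itemize}
\item[\bf(D0)] For $u\in H$, the maps $\theta\mapsto A(\theta,u,\cdot)$ and $\theta\mapsto A(\theta,\cdot,u)$ belong to $C_b^1(\U;H^*)$, with norms at most $C\|u\|_H$.
\end{itemize}
Under (D0), the form is Lipschitz in $\theta$ in the operator norm. Using (A0), we shrink $\U$ so that the forms $A(\theta,\cdot,\cdot)$ are uniformly coercive. The state $u_\theta\in H$ and the adjoint $v_\theta\in H$ are then defined by
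\begin{equation}\label{eq:state}
A(\theta,u_\theta,z)=F(\theta,z),\qquad A(\theta,z,v_\theta)=-\int_\Omega(u_\theta-\bar u\circ T_\theta)z\,\xi_\theta\,dx\qquad\text{for all }z\in H .
\end{equation}
\begin{itemize}
\item[\bf(D1)] For every $\vartheta\in\U$, the function $\theta\mapsto A(\theta,u_\vartheta,v_\vartheta)$ is twice Fr\'echet differentiable.
\item[\bf(D2)] The map $\theta\mapsto(\partial_\theta^2A)(\theta,u_\theta,v_\theta)$ is continuous.
\end{itemize}
We denote by $\dot u_V,\dot v_V$ the derivatives of $u_\theta,v_\theta$ in the direction $V$. Subscripts on $\G$ denote partial derivatives at $(\theta,u_\theta,v_\theta)$.

\begin{theorem}\label{thm:abstract}
If (A0) and (D0) hold, then $\theta\mapsto u_\theta$ and $\theta\mapsto v_\theta$ belong to $C_b^1(\U;H)$, and $\J\in C^1(\U)$ with $\J'=\G_\theta$. If (D1) and (D2) hold as well, then $\J\in C^2(\U)$ and
\begin{equation}\label{eq:abstract}
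\J''(\theta)[V,W]=\G_{\theta\theta}[V,W]+\G_{\theta u}[V,\dot u_W]+\G_{\theta u}[W,\dot u_V]+\int_\Omega\dot u_V\dot u_W\,\xi_\theta\,dx .
\end{equation}
\end{theorem}
\begin{proof}
By (D0), the maps $(\theta,u)\mapsto A(\theta,u,\cdot)$ and $(\theta,u)\mapsto A(\theta,\cdot,u)$ have continuous partial derivatives. The implicit function theorem shows that $u_\theta$ and $v_\theta$ are of class $C^1$, with
\begin{equation}\label{eq:lin}
A(\theta,\dot u_V,z)=-\G_{\theta v}[V,z],\qquad A(\theta,z,\dot v_V)=-\G_{\theta u}[V,z]-\int_\Omega\dot u_Vz\,\xi_\theta\,dx .
\end{equation}
These derivatives are bounded by uniform coercivity. Since $\J(\theta)=\G(\theta,u_\theta,v_\theta)$ and $\G_u=\G_v=0$, we get $\J'=\G_\theta$.

The contributions of $J$ and $F$ to $\G_\theta$ are of class $C^1$. For the contribution of $A$, write $A':=\partial_\theta A$, fix $\theta$, and put $a:=u_{\theta+W}-u_\theta$ and $b:=v_{\theta+W}-v_\theta$. Then $A'(\theta+W,u_{\theta+W},v_{\theta+W})$ equals
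\[
A'(\theta+W,u_\theta,v_\theta)+A'(\theta+W,a,v_\theta)+A'(\theta+W,u_\theta,b)+A'(\theta+W,a,b).
\]
The first term is differentiable in $W$ by (D1). By (D0), the next two equal $A'(\theta,\dot u_W,v_\theta)+A'(\theta,u_\theta,\dot v_W)+o(\|W\|)$ in $\Theta^*$, and the last is $O(\|W\|^2)$. Hence $\J'$ is differentiable and
\begin{equation}\label{eq:nonsym}
\J''(\theta)[V,W]=\G_{\theta\theta}[V,W]+\G_{\theta u}[V,\dot u_W]+\G_{\theta v}[V,\dot v_W].
\end{equation}
This is continuous in $\theta$ by (D0) and (D2). Finally, the first equation in \eqref{eq:lin} gives $\G_{\theta v}[V,\dot v_W]=-A(\theta,\dot u_V,\dot v_W)$, and the second one turns \eqref{eq:nonsym} into \eqref{eq:abstract}.
\end{proof}

\section{Deriving the Second Shape Derivative for Truncated Kernels}\label{sec:derive}
We verify (D0)--(D2) under the following hypotheses.

\medskip\noindent\textbf{Assumption (A1):} We have $\varphi_{ij}\in W^{2,\infty}_{loc}(Z)$. For $k=0,1,2$, a.e.\ $(x,y)\in Z$ and all $a_l,b_l\in\R^d$,
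\begin{equation}\label{eq:A1}
\big|D^k\varphi_{ij}(x,y)[(a_1,b_1),\dots,(a_k,b_k)]\big|\le Cw(x,y)\prod_{l=1}^k\Big(|a_l|+\frac{|a_l-b_l|}{|x-y|}\Big).
\end{equation}

\noindent\textbf{Assumption (A2):} One of the following holds:
\begin{enumerate}[(a)]
\item $d\ge3$;
\item $d=2$ and all $\varphi_{ij}$ vanish for $|x-y|=\delta$;
\item $d=2$ and $\chi_1,\chi_2\in H^{1/4}$.
\end{enumerate}
We put $\sigma:=0$ in the cases (a) and (b), and $\sigma:=1/4$ in case (c).

\begin{example}\label{ex:kernels}
Assumption (A1) holds for $\varphi_{ij}=c_{ij}w$ with $c_{ij}\in W^{2,\infty}(\R^{2d})$. Constant $c_{ij}$ give the two kernels of \cite[Section 7]{SS}. If $\Omega_i$ has finite perimeter, then $\|\Delta_h\chi_i\|_{L^2}^2\le C|h|$, so that $\chi_i\in H^\tau$ for all $\tau<1/2$.
\end{example}

Let $\D$ be an open ball containing the $3\delta$-neighborhood of $\Omega$. Choose $\beta_0\in C_c^\infty((\delta/2,2\delta))$ equal to $1$ near $\delta$, and $\beta_1\in C_c^\infty(\D)$ equal to $1$ on the $2\delta$-neighborhood of $\Omega$. If $x\in\Omega$ or $y\in\Omega$, then, with $K=K(x-y)$,
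\begin{equation}\label{eq:split}
\varphi_{ij}K=\kappa_{ij}+\psi_{ij}K,\quad\kappa_{ij}:=(1-\beta_0(|x-y|))\varphi_{ij}K,\quad\psi_{ij}:=\beta_0(|x-y|)(\beta_1\otimes\beta_1)\varphi_{ij}.
\end{equation}
The function $\kappa_{ij}$ has no jump and satisfies \eqref{eq:A1}. The function $\psi_{ij}\in W^{2,\infty}(\R^{2d})$ has compact support in $\D^2\cap Z$. We start with the first part.

\begin{lemma}\label{lem:regular}
Let (A1) hold and let $G\in L^1(\D^2,w\,dy\,dx)$. Then
\[
\Rg_{ij}(\theta,G):=\iint_{\D^2}G\,(\kappa_{ij}\circ T_\theta)\,\xi_\theta\otimes\xi_\theta\,dy\,dx
\]
belongs to $C_b^2(\U;\R)$, with norm at most $C\iint|G|w$.
\end{lemma}
\begin{proof}
If $G$ is bounded and vanishes near the diagonal, we may replace $\kappa_{ij}$ by a function in $W^{2,1}(\R^{2d})$ and apply Lemma \ref{lem:basic}(i). The bound follows from \eqref{eq:A1}, since $|T_\theta x-T_\theta y|\ge|x-y|/2$ and $|V(x)-V(y)|\le\|V\||x-y|$. We conclude by density.
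\end{proof}

For the second part we need the \emph{horizon integrals}
\[
S_r(G):=\int_{\R^d}\int_{\partial B_r}G(x,x-z)\,ds(z)\,dx,\qquad S'_\delta(G):=\frac{d}{dr}\Big|_{r=\delta}S_r(G).
\]
They are applied to finite sums of functions $\psi\,g\otimes h$ with $\psi\in C_c(\R^{2d})$, $g\in L^p$ and $h\in L^{p'}$, where $1/p+1/p'=1$. By H\"older's inequality and the continuity of translations, $S_r(\psi\,g\otimes h)$ is well defined and continuous in $r$, and
\begin{equation}\label{eq:holder}
|S_r(\psi\,g\otimes h)|\le Cr^{d-1}\sup_{|x-y|=r}|\psi|\;\|g\|_{L^p}\|h\|_{L^{p'}} .
\end{equation}

\begin{lemma}\label{lem:sphere}
Let $\psi\in W^{2,\infty}(\R^{2d})$ have compact support in $\D^2$. In case (b), let $\psi$ vanish for $|x-y|=\delta$. Then for $g,h\in H^\sigma$ the derivative $S_\delta'(\psi\,g\otimes h)$ exists, and
\begin{equation}\label{eq:sphere}
|S_r(\psi\,g\otimes h)-S_\delta(\psi\,g\otimes h)|\le C|r-\delta|\,\|g\|_{H^\sigma}\|h\|_{H^\sigma}\qquad\text{for }\delta/2\le r\le2\delta .
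\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:sphere}.
\end{proof}

The first two derivatives of $\theta\mapsto|T_\theta x-T_\theta y|$ at $0$ are
\[
N_V:=\frac{(x-y)\cdot[V]}{|x-y|},\qquad N_{V,W}:=\frac{[V]\cdot[W]-N_VN_W}{|x-y|}.
\]
For a kernel $\psi$ and a function $G$ of $(x,y)$ we define
\begin{align}
L_V(\psi,G)&:=\iint_{|x-y|<\delta}G\psi'_V\,dy\,dx-S_\delta(G\psi N_V),\label{eq:L1}\\
L_{V,W}(\psi,G)&:=\iint_{|x-y|<\delta}G\psi''_{V,W}\,dy\,dx-S_\delta\big(G(\psi'_VN_W+\psi'_WN_V+\psi N_{V,W})\big)+S'_\delta(G\psi N_VN_W).\label{eq:L2}
\end{align}

\begin{lemma}\label{lem:horizon}
Let (A1) hold and set $\B_{ij}(\theta,g,h):=\iint_{|x-y|<\delta}\psi_{ij}\,g^\theta\otimes h^\theta\,dy\,dx$.
\begin{enumerate}[(i)]
\item For $p\in\{1,2\}$ and $g\in L^p$, the maps $\theta\mapsto\B_{ij}(\theta,g,\cdot)$ and $\theta\mapsto\B_{ij}(\theta,\cdot,g)$ belong to $C_b^1(\U;(L^{p'})^*)$, with norms at most $C\|g\|_{L^p}$. Moreover, $\partial_\theta\B_{ij}(0,g,h)[V]=L_V(\psi_{ij},g\otimes h)$.
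\item If (A2) holds and $g,h\in H^\sigma$, then $\theta\mapsto\B_{ij}(\theta,g,h)$ belongs to $C_b^2(\U;\R)$, with norm at most $C\|g\|_{H^\sigma}\|h\|_{H^\sigma}$. Moreover, $\partial^2_\theta\B_{ij}(0,g,h)[V,W]=L_{V,W}(\psi_{ij},g\otimes h)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:horizon}.
\end{proof}

By \eqref{eq:split}, $A(\theta,u,v)$ is a fixed linear combination of the terms $\Rg_{ij}(\theta,(\chi_i\otimes\chi_j)E(u,v))$ and of the terms $\B_{ij}(\theta,g,h)$ with
\begin{equation}\label{eq:pairs}
(g,h)\in\big\{(\chi_iu,\chi_jv),\ (\chi_iv,\chi_ju),\ (\chi_iuv,\chi_j),\ (\chi_i,\chi_juv)\big\}.
\end{equation}
Only values on $\D$ matter here. We therefore read $\chi_0$ in \eqref{eq:pairs} as $\beta_2-\chi_1-\chi_2$, where $\beta_2\in C_c^\infty$ equals $1$ on $\D$.

\begin{lemma}\label{lem:D0}
Assumption (A1) implies (D0).
\end{lemma}
\begin{proof}
We have $\iint_{\D^2}|E(u,v)|w\le C\|u\|_H\|v\|_H$. By the bound on the second derivative in Lemma \ref{lem:regular}, the terms $\Rg_{ij}$ are differentiable in the norm of bilinear forms on $H$, with a Lipschitz derivative. The first two pairs in \eqref{eq:pairs} are covered by Lemma \ref{lem:horizon}(i) with $p=2$.

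For the third pair, let first $u\in H\cap L^\infty$. Then $v\mapsto\chi_iuv$ is bounded on $L^2$. Lemma \ref{lem:horizon}(i), with $p=2$ and the fixed function $\chi_j$, shows that the term is of class $C^1$ with values in $H^*$. The case $p=1$ bounds it and its derivative by $C\|uv\|_{L^1}\le C\|u\|_H\|v\|_H$. Since $H\cap L^\infty$ is dense in $H$ by truncation, we conclude by density. The fourth pair and the map $A(\theta,\cdot,u)$ are obtained by exchanging roles.
\end{proof}

To apply Lemma \ref{lem:horizon}(ii) to \eqref{eq:pairs}, we need more regularity than the energy space provides.

\begin{lemma}\label{lem:reg}
Let (A0) and (A1) hold, let $0\le\tau<1/2$ and $\chi_1,\chi_2\in H^\tau$. Then $u_\theta$ and $v_\theta$ are bounded in $H^\tau\cap L^\infty$ uniformly on $\U$, and they depend continuously on $\theta$ in $H^\tau$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:reg}.
\end{proof}

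We can now state the main result. With \eqref{eq:L1} and \eqref{eq:L2}, let
\[
\dA_V(u,v):=L_V(\varphi,E(u,v)),\qquad\dA_{V,W}(u,v):=L_{V,W}(\varphi,E(u,v)).
\]

\begin{theorem}\label{thm:main}
Let $d\ge2$ and let (A0) and (A1) hold, for either kernel class. Let $u,v$ solve \eqref{eq:state} for $\theta=0$, and put $q:=u-\bar u$. Then $\J$ is of class $C^1$ on a ball $\U\subset\Theta$ around $0$, and
\[
\J'(0)[V]=\int_\Omega\tfrac12q^2\di V-q\,\nabla\bar u\cdot V-f'_Vv\,dx+\dA_V(u,v).
\]
If (A2) holds as well, then $\J\in C^2(\U)$. Let $\dot u_V\in H$ solve
\begin{equation}\label{eq:dotu}
A_\Gamma(\dot u_V,z)=\int_\Omega f'_Vz\,dx-\dA_V(u,z)\qquad\text{for all }z\in H,
\end{equation}
and put $\dot q_V:=\dot u_V-\nabla\bar u\cdot V$. Then, for all $V,W\in\Theta$,
\begin{equation}\label{eq:hessian}
\begin{split}
\J''(0)[V,W]={}&\int_\Omega\dot q_V\dot q_W+q\big(\dot q_V\di W+\dot q_W\di V-D^2\bar u[V,W]\big)\,dx\\
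&+\int_\Omega\tfrac12q^2\big(\di V\di W-\tr(DV\,DW)\big)-f''_{V,W}\,v\,dx\\
&+\dA_{V,W}(u,v)+\dA_V(\dot u_W,v)+\dA_W(\dot u_V,v).
\end{split}
\end{equation}
In particular, the second shape derivative exists at $\Gamma$ and is given by \eqref{eq:structure}.
\end{theorem}
\begin{proof}
Condition (D0) is Lemma \ref{lem:D0}. Under (A2) we have $\chi_1,\chi_2\in H^\sigma$. By Lemma \ref{lem:reg} and Lemma \ref{lem:basic}(iii), all functions in \eqref{eq:pairs}, formed with $u_\theta$ and $v_\theta$, lie in $H^\sigma$ and are continuous in $\theta$ there. Also, $E(u_\theta,v_\theta)$ is continuous in $L^1(\D^2,w\,dy\,dx)$. By the bounds in Lemmas \ref{lem:regular} and \ref{lem:horizon}(ii), $\partial_\theta^2\Rg_{ij}$ and $\partial^2_\theta\B_{ij}$ are jointly continuous in all their arguments. This gives (D1) and (D2), so Theorem \ref{thm:abstract} applies.

The expressions \eqref{eq:L1} and \eqref{eq:L2} are linear in the kernel, and $\kappa_{ij}$ vanishes near the horizon. Adding the two parts of \eqref{eq:split} thus shows that $\dA_V$ and $\dA_{V,W}$ are the derivatives of $A$ at $\theta=0$. The formulas follow by inserting the derivatives of $J$ and $F$ into $\G_\theta$, \eqref{eq:abstract} and \eqref{eq:lin}.
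\end{proof}

\begin{remark}\label{rem:compare}
We take the partial kernels and the data to be given on the whole space, and \eqref{eq:A1} is a uniform version of the bounds in (S1) of \cite{SS}. With these conventions, (S1) says that the truncated functions $\varphi_{ij}K$ themselves satisfy (A1). Using them as partial kernels, we are in case (a) or (b), and all horizon integrals vanish. Then \eqref{eq:nonsym} is the formula of \cite[Corollary 6.12]{SS}, whose averaged adjoints $\varphi^0,\psi^0$ are $\dot u_V,\dot v_V$. (The terms containing both $f$ and $v$ are printed there with a plus sign; the Lagrangian of \cite{SS} gives the minus sign used here.)
\end{remark}

More regular subdomains yield a modulus of continuity for the second derivative.

\begin{theorem}\label{thm:holder}
Let $d\in\{2,3\}$, $\sigma=(3-d)/4$, $\sigma<\tau<1/2$ and $\chi_1,\chi_2\in H^\tau$. In addition to (A0) and (A1), let $f_1,f_2,\bar u\in H^3$, and let $\varphi_{ij}\in C^\infty(Z)$ satisfy \eqref{eq:A1} also for $k=3$. Then $\J''$ is H\"older continuous on $\U$ with exponent $\alpha=2(\tau-\sigma)$. If $\Omega_1$ and $\Omega_2$ have finite perimeter, every exponent $\alpha\in(0,(d-1)/2)$ is admissible.
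\end{theorem}
\begin{proof}
See Appendix \ref{app:holder}.
\end{proof}

\section{Examples and Sharpness}\label{sec:examples}
All examples have partial kernels $c_{ij}w$ with positive constants $c_{ij}=c_{ji}$, and data in $C_c^\infty$. So (A0) and (A1) hold. We use the following construction. Let $A_*$ be the form of the kernel $wK$, let $u_*\in C_c^\infty(\Omega)$, and set
\[
g_*(x):=\frac12\int_{B_\delta}\big(2u_*(x)-u_*(x+z)-u_*(x-z)\big)w(0,z)\,dz .
\]
Then $g_*\in C_c^\infty$ and $A_*(u_*,z)=\int_\Omega g_*z\,dx$ for $z\in H$.

\begin{example}[The horizon terms are necessary]
Let $\Omega=B_{3\delta}$, $0\ne u_*\in C_c^\infty(B_\delta)$, $\varphi_{ij}=w$, $f_1=f_2=g_*$ and $\bar u=u_*$. Then $\J\equiv0$ and $q=v=0$. Formula \eqref{eq:hessian} reads $0=\int\dot q_V^2$, so $\dot u_V=\nabla u_*\cdot V$. Take $V\in C_c^\infty(\Omega,\R^d)$ with $V(x)=x$ on $B_{2\delta}$, and let $\tilde u$ solve \eqref{eq:dotu} with the horizon integral deleted. Then
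\[
A_*(\dot u_V-\tilde u,u_*)=S_\delta(E(u_*,u_*)wN_V)=\tfrac\delta2S_\delta(w[u_*]^2)>0 .
\]
Hence the formula without horizon integrals returns the value $\int(\tilde u-\dot u_V)^2>0$ for the second derivative of the zero functional.
\end{example}

Now take $f_1=f_2=g_*$ and $\bar u=u_*+g_*$. Suppose that $A_\Gamma=A_*+Q$, and put $z:=u(\Gamma)-u_*$. Then $(A_*+Q)(z,\cdot)=-Q(u_*,\cdot)$ on $H$. Testing with $u_*$ gives $\int g_*z=-Q(u_*,u_*)-Q(z,u_*)$, and therefore
\begin{equation}\label{eq:pert}
J^{red}(\Gamma)-\frac12\int_\Omega g_*^2\,dx=Q(u_*,u_*)+Q(z,u_*)+\frac12\int_\Omega z^2\,dx .
\end{equation}

\begin{theorem}[Optimality of the exponent $1/4$]\label{thm:quarter}
Let $d=2$ and $\Omega=B_{10\delta}$. Let $P\subset(0,\delta/8)$ be measurable and $\Omega_1=(P\cup(P+\delta))\times(0,\delta)$.
\begin{enumerate}[(i)]
\item Let $\varphi_{ij}=1$, $f_1=1$ on $\Omega$ and $f_2=\bar u=0$. Then the second shape derivative exists at $\Gamma$ if and only if $\chi_1\in H^{1/4}$.
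\item Let $s\in(0,1)$ and suppose that $\chi_1\notin H^\tau$ for some $\tau<1/4$. Then there are data in $C_c^\infty$ and $\eta\in[-\frac12,\frac12]$ such that, for $\varphi_{11}=(1+\eta)w$ and $\varphi_{ij}=w$ otherwise, the second shape derivative does not exist at $\Gamma$.
\end{enumerate}
For every $\tau_0\in(0,1/4]$ there is an open set $P$, with boundary of measure zero, such that $\chi_1\in H^\tau$ exactly for $\tau<\tau_0$.
\end{theorem}
\begin{proof}
Let $M:=P\times(0,\delta)$ and $M_t:=M+(\delta+t)e_1$ for $|t|<\delta/8$. Choose $u_*\in C_c^\infty(\Omega)$ equal to $0$ on $M$ and to $1$ on all $M_t$, and let $V:=u_*e_1$. Then $T_{tV}(\Omega_1)=M\cup M_t$. Put $j(t):=\J(tV)$ and $d^2_tj:=j(t)+j(-t)-2j(0)$. For small $|t|$, the function $j$ is of class $C^1$ and $j'(t)=D_\Gamma J^{red}(T_{tV}\Gamma)[V]$. If the second shape derivative exists in the directions $(V,\pm V)$, then $j'(t)-j'(0)=O(|t|)$, and so $d_t^2j=O(t^2)$. For $\tau<1/2$, cut-offs and the product form of $\widehat{\chi_M}$ show that $\chi_1\in H^\tau(\R^2)$ if and only if $\chi_P\in H^\tau(\R)$.

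\textbf{The interaction of the two pieces.} Let $I(t):=\int_M\int_{M_t}K(x-y)\,dy\,dx$ and $C_P(z):=|P\cap(P+z)|$. Integration in the second coordinate gives
\[
I(t)=\int_\R k(t+z)C_P(z)\,dz,\qquad k(a)=2\delta\sqrt{a_-(2\delta-a_-)}-a_-(2\delta-a_-),
\]
where $a_-:=\max(-a,0)$. On $|a|<\delta/4$, the second derivative of $k(a)-(2\delta)^{3/2}a_-^{1/2}$ is a finite measure. As $C_P$ is bounded and even, it follows that
\[
d_t^2I=(2\delta)^{3/2}\int_\R\big(|t+z|^{1/2}-|z|^{1/2}\big)C_P(z)\,dz+O(t^2).
\]
We insert $|z|^{1/2}=c\int_0^\infty(1-\cos z\zeta)\zeta^{-3/2}d\zeta$ and $\widehat{C_P}=|\widehat{\chi_P}|^2$ and obtain, with another $c>0$,
\begin{equation}\label{eq:second}
d_t^2I=c\int_0^\infty(1-\cos t\zeta)\,|\widehat{\chi_P}(\zeta)|^2\,\zeta^{-3/2}\,d\zeta+O(t^2).
\end{equation}

\textbf{Integrable kernel.} Sufficiency is Theorem \ref{thm:main}. For necessity, let $m:=\pi\delta^2$, $\mathcal Kg:=\chi_\Omega(K*g)$ and $g_t:=\chi_M+\chi_{M_t}$. The state is $(m-\mathcal K)^{-1}g_t$. The Taylor expansion of $(m-\lambda)^{-2}$ at $\lambda=0$ yields a bounded operator $R$ on $L^2(\Omega)$, independent of $t$, with
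\[
2j(t)=\sum_{n=0}^3(n+1)m^{-n-2}(\mathcal K^ng_t,g_t)_{L^2}+(R\mathcal K^2g_t,\mathcal K^2g_t)_{L^2}.
\]
For $n\le3$ the supports stay inside $\Omega$, so $\mathcal K^ng_t$ is an $n$-fold convolution. Since $|\widehat K(\zeta)|\le C\langle\zeta\rangle^{-3/2}$, we have $K*K*\chi_M\in H^3$. Hence the last term is of class $C^2$ in $t$. So are the terms with $n=2,3$, because $(\mathcal K^ng_t,g_t)_{L^2}=\text{const}+2(\mathcal K^n\chi_{M_t},\chi_M)_{L^2}$. The term with $n=0$ is constant. Thus $j-2m^{-3}I\in C^2$. If $d_t^2j=O(t^2)$, then \eqref{eq:second} and Fatou's lemma give $\int_0^\infty\zeta^{1/2}|\widehat{\chi_P}|^2d\zeta<\infty$, that is, $\chi_P\in H^{1/4}(\R)$.

\textbf{Singular symmetric kernel.} We use the data of \eqref{eq:pert} and suppose that the second shape derivative exists for every $\eta\in[-\frac12,\frac12]$. Here $Q=\eta Q_t$, where
\[
Q_t(u,v)=\frac12\iint_{(M\cup M_t)^2}[u][v]\,wK\,dy\,dx,\qquad 0\le Q_t\le A_* .
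\]
By the Neumann series, the right-hand side of \eqref{eq:pert} equals $\eta\,m(\eta,t)$, where $m$ is holomorphic in $|\eta|<1$ and bounded on $|\eta|\le\frac12$ uniformly in $t$. Moreover, $m(0,t)=\int_M\int_{M_t}wK$. Away from the origin, the second derivatives of $(|z|^{-2-2s}-\delta^{-2-2s})K(z)$ are finite measures. Therefore
\begin{equation}\label{eq:m0}
d_t^2m(0,\cdot)=\delta^{-2-2s}d_t^2I+O(t^2).
\end{equation}
Let $\Phi_t(\eta):=c\,d_t^2m(\eta,\cdot)$, with $c>0$ so small that $|\Phi_t|\le1$ on $|\eta|\le\frac12$. For small $t>0$, the function $U_t:=\log|\Phi_t|/\log t$ is nonnegative on this disk, and it is superharmonic or identically $+\infty$. By assumption, $\liminf_{t\searrow0}U_t(\eta)\ge2$ for real $\eta\ne0$.

We transfer this to $\eta=0$ as in the two-constants theorem (see \cite[Chapter 4]{Ransford}). For $0<r<\frac12$, let $\nu_r$ be the average, over the points of the circle $|\eta|=r$, of their harmonic measures in the upper or lower half disk. This probability measure has no atom at $0$, and $\nu_r([-\frac12,\frac12])\to1$ as $r\to0$. The mean value inequality on the circle, followed by the minimum principle in the half disks, gives $U_t(0)\ge\int U_t\,d\nu_r$. Fatou's lemma and the limit $r\to0$ yield $\liminf_{t\searrow0}U_t(0)\ge2$.

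By \eqref{eq:m0}, $d_t^2I=O(t^{2-\eps})$ for every $\eps>0$. Restricting the integral in \eqref{eq:second} to $1\le t\zeta\le2$, we get $\int_\lambda^{2\lambda}|\widehat{\chi_P}|^2\le C_\eps\lambda^{\eps-1/2}$ for large $\lambda$. Hence $\chi_P\in H^\tau(\R)$ for all $\tau<1/4$, a contradiction.

\textbf{The sets.} Let $p:=1/(1-2\tau_0)>1$. Let $P$ consist of consecutive open intervals of lengths $l_n=cn^{-p}$, each followed by a gap of the same length. For $t>0$,
\[
t\,\#\{n:l_n\ge t\}\le\|\Delta_t\chi_P\|_{L^2(\R)}^2\le2\sum_n\min(t,l_n).
\]
Both bounds are comparable to $t^{2\tau_0}$ for small $t$, which proves the last claim.
\end{proof}

\begin{theorem}[Optimality of the order]\label{thm:third}
Consider either kernel class. Let $\Omega=B_{2\delta}$, $\Omega_1=B_\delta$, $\varphi_{10}=\varphi_{01}=2w$ and $\varphi_{ij}=w$ otherwise. There are data in $C_c^\infty$ and a field $V\in C_c^\infty(\Omega,\R^d)$ such that, for small $t>0$,
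\[
\J(-tV)=\J(0)\qquad\text{and}\qquad\J(tV)\ge\J(0)+c\,t^{(d+3)/2}.
\]
Consequently, for $d\in\{2,3\}$ the function $t\mapsto\J(tV)$ is not three times differentiable at $0$. For $d=2$, $\J''$ is not H\"older continuous with any exponent larger than $1/2$.
\end{theorem}
\begin{proof}
Let $V(x)=x/\delta$ on $B_\delta$, so that $T_{tV}(\Omega_1)=B_{\delta+t}$. We use \eqref{eq:pert} with $u_*=1$ on $B_{3\delta/2}$. Here
\[
Q(u,v)=\int a_tuv\,dx,\qquad a_t(x):=\chi_{B_{\delta+t}}(x)\int_{\Omega_0}w(x,y)K(x-y)\,dy .
\]
We have $a_t=0$ for $t\le0$, and $\|a_t\|_{L^\infty}\to0$ as $t\to0$. Coercivity gives $\|z\|_{L^2}\le C\|a_t\|_{L^2}$, and so
\[
\J(tV)-\J(0)=\int a_t\,dx+O(\|a_t\|_{L^2}^2)=(1+o(1))\int a_t\,dx .
\]
If $|x|=\delta+\rho$ with $0<\rho<t$, then $\Omega_0\cap(x+B_\delta)$ contains a cap of height $\rho$, whose volume is at least $c\rho^{(d+1)/2}$. Hence $\int a_t\ge ct^{(d+3)/2}$. All derivatives of $\J(tV)$ that exist at $0$ must vanish, so Taylor's theorem gives the remaining assertions.
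\end{proof}

\section{Conclusion}
Under (A0) and (A1), a sharp horizon is compatible with second order shape calculus for all measurable subdomains if $d\ge3$, and for subdomains with indicator functions in $H^{1/4}$ if $d=2$. The derivatives must include the horizon integrals in \eqref{eq:L1} and \eqref{eq:L2}. The exponent $1/4$ is optimal, and so is the order two for $d\in\{2,3\}$. We have kept the hypothesis $\bar u\in H^2$ of \cite{SS}, so data with a jump at a target interface are not covered. We also do not decide the endpoint $\alpha=(d-1)/2$ in Theorem \ref{thm:holder}.

\begin{thebibliography}{99}
\bibitem{BN} J.~P. Borthagaray and R.~H. Nochetto. Besov regularity for the Dirichlet integral fractional Laplacian in Lipschitz domains. arXiv:2110.02801.
\bibitem{BL} L.~Brasco and E.~Lindgren. Higher Sobolev regularity for the fractional $p$-Laplace equation in the superquadratic case. arXiv:1508.01039.
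\bibitem{BGD} O.~Burkovska, C.~Glusa, and M.~D'Elia. An optimization-based approach to parameter learning for fractional type nonlocal models. arXiv:2010.03666.
\bibitem{BG} O.~Burkovska and M.~Gunzburger. Affine approximation of parametrized kernels and model order reduction for nonlocal and fractional Laplace models. arXiv:1901.06748.
\bibitem{Du} Q.~Du, M.~Gunzburger, R.~B. Lehoucq, and K.~Zhou. Analysis and approximation of nonlocal diffusion problems with volume constraints. \emph{SIAM Review}, 54:667--696, 2012.
\bibitem{Falconer} K.~J. Falconer. On the Hausdorff dimensions of distance sets. \emph{Mathematika}, 32:206--212, 1985.
\bibitem{FFMMM} A.~Figalli, N.~Fusco, F.~Maggi, V.~Millot, and M.~Morini. Isoperimetry and stability properties of balls with respect to nonlocal energies. arXiv:1403.0516.
\bibitem{GNR} M.~Goldman, M.~Novaga, and B.~Ruffini. Second variation of the fractional torsion energy and linear stability of the ball. arXiv:2610.40240.
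\bibitem{HP} A.~Henrot and M.~Pierre. \emph{Shape Variation and Optimization}. European Mathematical Society, 2018.
\bibitem{KS} D.~Kinderlehrer and G.~Stampacchia. \emph{An Introduction to Variational Inequalities and Their Applications}. Academic Press, 1980.
\bibitem{MS} P.~Mattila and P.~Sj\"olin. Regularity of distance measures and sets. \emph{Mathematische Nachrichten}, 204:157--162, 1999.
\bibitem{NP} A.~Novruzi and M.~Pierre. Structure of shape derivatives. \emph{Journal of Evolution Equations}, 2:365--382, 2002.
\bibitem{Ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{SS} M.~Schuster and V.~Schulz. Second order shape optimization for an interface identification problem constrained by nonlocal models. arXiv:2406.09118.
\bibitem{SVS} M.~Schuster, C.~Vollmann, and V.~Schulz. Shape optimization for interface identification in nonlocal models. arXiv:1909.08884 (first version by V.~Schulz and C.~Vollmann).
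\end{thebibliography}

\appendix
\section{Proofs}
Let $\mu_r$ be the surface measure on $\partial B_r$, so that $S_r(g\otimes h)=\int g\,(\mu_r*h)\,dx$. Its Fourier transform is $2\pi rJ_0(r|\zeta|)$ for $d=2$ and $4\pi r\sin(r|\zeta|)/|\zeta|$ for $d=3$. The Bessel function $J_0(t)$ and each of its derivatives are $O(t^{-1/2})$ as $t\to\infty$. Hence, for $d\in\{2,3\}$, $n\ge0$ and $\delta/2\le r\le2\delta$,
\begin{equation}\label{eq:decay}
|\partial_r^n\widehat{\mu_r}(\zeta)|\le C_n\langle\zeta\rangle^{n-(d-1)/2}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:sphere}}\label{app:sphere}
\begin{proof}
For $g,h\in C_c^\infty$ the derivative exists, because $\psi\in C^1$. The estimate \eqref{eq:sphere} bounds the difference quotients uniformly, so existence extends to $g,h\in H^\sigma$. It remains to prove \eqref{eq:sphere}. In case (b) it follows from \eqref{eq:holder}, since $|\psi|\le C|r-\delta|$ for $|x-y|=r$.

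\textbf{Case (c) and dimension three.} Here $2\sigma=1-(d-1)/2$. Plancherel's theorem and \eqref{eq:decay} with $n=1$ give \eqref{eq:sphere} with $\psi$ replaced by $1$. To insert $\psi$, take an open cube containing $\overline\D$. After multiplication by a cut-off, we may assume that $h$ is supported in this cube. Expand $\psi(x,y)=\sum_{m\in\mathbb Z^d}c_m(x)\phi_m(y)$ in the orthonormal exponentials $\phi_m$ of the cube. Since $\nabla\psi$ is Lipschitz, Parseval's identity gives
\begin{equation}\label{eq:coeff}
\sum_m\langle m\rangle^4|c_m(x)|^2\le C,\qquad\sum_m\langle m\rangle^2|c_m(x)-c_m(x')|^2\le C|x-x'|^2 .
\end{equation}
As $\sum_m\langle m\rangle^{-4}<\infty$, the series converges uniformly. By \eqref{eq:holder}, it therefore suffices to show
\begin{equation}\label{eq:sum}
\sum_m\|c_mg\|_{H^\sigma}\|\phi_mh\|_{H^\sigma}\le C\|g\|_{H^\sigma}\|h\|_{H^\sigma}.
\end{equation}
For $d=3$ this follows from the first bound in \eqref{eq:coeff} and the Cauchy--Schwarz inequality. For $d=2$, the two bounds together give $\sum_m\langle m\rangle^3|c_m(x)-c_m(x')|^2\le C\min(|x-x'|,1)$. The function $\min(|z|,1)|z|^{-5/2}$ is integrable on $\R^2$, so
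\[
\sum_m\langle m\rangle^3\|c_mg\|_{H^{1/4}}^2\le C\|g\|^2_{H^{1/4}} .
\]
Moreover, $\|\phi_mh\|_{H^{1/4}}\le C\langle m\rangle^{1/4}\|h\|_{H^{1/4}}$ and $\sum_{m\in\mathbb Z^2}\langle m\rangle^{-5/2}<\infty$. Again \eqref{eq:sum} follows from the Cauchy--Schwarz inequality. The constant depends only on $\delta$, $\|\psi\|_{W^{2,\infty}}$ and the radius of $\D$.

\textbf{Dimension $d\ge4$.} The normalized measure on a sphere is the average of the normalized measures on its intersections with the three-dimensional subspaces $\Pi$. By Fubini's theorem, $r^{3-d}S_r$ is thus a constant multiple of the average over $\Pi$ of the integral over $z\in\Pi^\perp$ of the three-dimensional horizon integrals on $z+\Pi$. We apply the case $d=3$ on each $z+\Pi$ and then the Cauchy--Schwarz inequality in $z$. This proves \eqref{eq:sphere} for $r^{3-d}S_r$, and by \eqref{eq:holder} also for $S_r$.
\end{proof}

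\subsection{Proof of Lemma \ref{lem:horizon}}\label{app:horizon}
\begin{proof}
We drop the indices $i,j$.

\textbf{Smoothing the cut-off.} Let $\varrho_\eps$ be a standard mollifier on $\R$ with $\eps<\delta/2$, and let $k_\eps(r):=\int_r^\infty\varrho_\eps(t-\delta)\,dt$. Define $\B_\eps$ like $\B$, with $k_\eps(|x-y|)$ in place of $K(x-y)$. A change of variables and Lemma \ref{lem:basic}(i) show that $\B_\eps(\cdot,g,h)\in C_b^2$ for bounded $g,h$, and by density for $g,h\in L^1(\D)$. Its derivatives at $0$ are the integrals of $g\otimes h$ against
\begin{equation}\label{eq:epsder}
k_\eps\psi'_V+k_\eps'\psi N_V\quad\text{and}\quad k_\eps\psi''_{V,W}+k_\eps'(\psi'_VN_W+\psi'_WN_V+\psi N_{V,W})+k_\eps''\psi N_VN_W .
\end{equation}
Since $T_{\theta+V}=T_{V^\theta}\circ T_\theta$, the derivatives at $\theta$ are obtained by replacing $g,h,V,W$ with $g^\theta,h^\theta,V^\theta,W^\theta$. Let $m\le2$ and $\|V_1\|,\dots,\|V_m\|\le1$. Multiplying out, we see that $\partial_\theta^m\B_\eps(\theta,g,h)[V_1,\dots,V_m]$ is a finite sum of terms
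\begin{equation}\label{eq:terms}
\iint k_\eps^{(l)}(|x-y|)\,\Psi\,(\pi_1g)^\theta\otimes(\pi_2h)^\theta\,dy\,dx,\qquad0\le l\le m .
\end{equation}
Here $\Psi$ is a partial derivative of $\psi$ of order at most $m-l$, multiplied by a fixed function that is smooth off the diagonal. The functions $\pi_1,\pi_2$ are products of entries of $V_n$ and of $DV_n(DT_\theta)^{-1}$. Together they contain at most $m-l$ factors of the second kind. Factors of the first kind are bounded in $W^{1,\infty}$. Those of the second kind are bounded in $L^\infty$ and Lipschitz in $\theta$ in this norm.

\textbf{The limit $\eps\to0$.} Polar coordinates give
\[
\iint k_\eps'G=-\int\varrho_\eps(r-\delta)S_r(G)\,dr,\qquad\iint k_\eps''G=-\int\varrho_\eps'(r-\delta)\big(S_r(G)-S_\delta(G)\big)\,dr .
\]
Hence \eqref{eq:terms} converges to $\Lambda_l(\Psi\,(\pi_1g)^\theta\otimes(\pi_2h)^\theta)$, where
\[
\Lambda_0(G):=\iint_{|x-y|<\delta}G\,dy\,dx,\qquad\Lambda_1:=-S_\delta,\qquad\Lambda_2:=S'_\delta .
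\]
For $l\le1$, the terms are bounded by $C\|g\|_{L^p}\|h\|_{L^{p'}}$ by \eqref{eq:holder}. For $l=2$, the functions $\pi_1,\pi_2$ are Lipschitz and $\Psi$ is a smooth multiple of $\psi$. So Lemma \ref{lem:sphere} gives the convergence and the bound $C\|g\|_{H^\sigma}\|h\|_{H^\sigma}$. All bounds are uniform in $\eps$, $\theta$ and the $V_n$.

\textbf{Continuity of the limits.} For (i), let $m\le1$, $g\in C_c^\infty$ and $\|h\|_{L^{p'}}\le1$. For (ii), let $m\le2$ and $g,h\in C_c^\infty$. We show that the limits are continuous in $\theta$, uniformly in the $V_n$ and, for (i), in $h$.
\begin{itemize}
\item For $l=0$, the limit is $\iint((\Psi K)\circ T_\theta)\,(\xi_\theta\pi_1g)\otimes(\xi_\theta\pi_2h)$. The first factor is continuous in $L^2(\R^{2d})$ by Lemma \ref{lem:basic}(i), and $g,h$ are bounded in $L^2(\D)$.
\item For $l=1$, the function $\Psi$ is Lipschitz. So is $\pi_1g$ in the setting of (i), and at least one of $\pi_1g,\pi_2h$ in the setting of (ii). By symmetry, let it be $\pi_1g$. The limit equals
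\[
-\int_\D(\xi_\theta\pi_2h)(y)\int_{\partial B_\delta}\Psi(T_\theta y+z,T_\theta y)\,(\pi_1g)\big(T_\theta^{-1}(T_\theta y+z)\big)\,ds(z)\,dy,
\]
and the inner integral is Lipschitz in $\theta$, uniformly in $y$.
\item For $l=2$, the functions $(\pi_1g)^\theta$ and $(\pi_2h)^\theta$ are bounded in $H^1$ and Lipschitz in $\theta$ with values in $L^2$. So they are uniformly continuous in $H^\sigma$, and Lemma \ref{lem:sphere} applies.
\end{itemize}
By dominated convergence we can pass to the limit in
\[
\partial_\theta^{m-1}\B_\eps(\theta+W)-\partial_\theta^{m-1}\B_\eps(\theta)=\int_0^1\partial_\theta^m\B_\eps(\theta+tW)[W]\,dt,
\]
evaluated at fixed $g,h$ and fixed directions. Together with the continuity just shown, this proves that the limits are the Fr\'echet derivatives of $\B$. The assertions follow by density, and the formulas follow from \eqref{eq:epsder}. The map $\B(\theta,\cdot,g)$ is treated by exchanging $x$ and $y$.
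\end{proof}

\subsection{Proof of Lemma \ref{lem:reg}}\label{app:reg}
We use Stampacchia's truncation and the method of translations (see \cite{BL,BN} for nonlocal versions of the latter). To allow rough subdomains, we cut out of the test function all points that change their subdomain under the translation.

\begin{proof}
We work on the deformed decomposition, with kernel $\gamma$ and indicator functions $\chi_i^\theta$. Let $a$ be the form $A_{T_\theta\Gamma}$ or its transpose. It is uniformly coercive by Lemma \ref{lem:basic}(ii). The functions $U=(u_\theta)^\theta$ and $U=(v_\theta)^\theta$ solve
\[
a(U,z)=\int bz\,dx\quad\text{for all }z\in H,
\]
with $b=f_1\chi_1^\theta+f_2\chi_2^\theta$ and $b=\chi_\Omega\bar u-(u_\theta)^\theta$, respectively. They are bounded and continuous in $H^s$ by Theorem \ref{thm:abstract} and Lemma \ref{lem:D0}. We claim that if $b$ is bounded in $H^\tau\cap L^\infty$ and continuous in $H^\tau$, then so is $U$. By Lemma \ref{lem:basic}, this applies first to the state and then to the adjoint, and it proves the lemma.

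\textbf{Boundedness for integrable kernels.} Let $a_0(x):=\int\gamma(x,y)\,dy$. For measurable $Y\subset\Omega$ we have $c|Y|\le a(\chi_Y,\chi_Y)\le\int_Ya_0$, so $a_0\ge c$ a.e.\ in $\Omega$. Since $\gamma$ is bounded, the equation gives $a_0|U|\le|b|+C\|U\|_{L^1}\le C$ a.e.\ in $\Omega$.

\textbf{Boundedness for singular symmetric kernels.} For $k\ge0$ let $U_k:=(U-k)_+\in H$ and $m(k):=|\{U>k\}|$. Then $a(U_k,U_k)\le a(U,U_k)\le C\|U_k\|_{L^1}$. With $p:=2d/(d-2s)>2$, the Sobolev and H\"older inequalities give $\|U_k\|_{L^p}\le Cm(k)^{1-1/p}$. Hence $m(l)\le C(l-k)^{-p}m(k)^{p-1}$ for $l>k$. Since $p-1>1$, Stampacchia's lemma \cite[Chapter II, Lemma B.1]{KS} says that such a nonincreasing function vanishes beyond a level depending only on $C$, $p$ and the bound $m(0)\le|\Omega|$. The same applies to $-U$.

This proves the claim if $\tau\le s$. From now on let $\tau>s$.

\textbf{Energy on a set.} For every set $Y$ with $\chi_Y\in H^s$ we show that
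\begin{equation}\label{eq:cacc}
\|U\chi_Y\|_{H^s}^2+\iint\chi_Y(x)[U]^2wK\,dy\,dx\le C\|\chi_Y\|_{H^s}^2 .
\end{equation}
For $s=0$ this follows from the boundedness of $U$. For $s>0$ we test the equation with $U\chi_Y\in H$ and use the identity
\[
[U\chi_Y]^2=[U][U\chi_Y]+U(x)U(y)[\chi_Y]^2 .
\]
This gives $a(U\chi_Y,U\chi_Y)\le C|Y|+C\iint[\chi_Y]^2w$, and coercivity bounds the first term in \eqref{eq:cacc}. The second term is then bounded because $\chi_Y(x)[U]=[U\chi_Y]-U(y)[\chi_Y]$.

\textbf{Translations.} Fix $|h|\le1$. Let $Y$ be the set of all $x$ such that $x$ and $x+h$ lie in different ones of the three sets $T_\theta(\Omega_i)$. Then $\chi_Y=\frac12\sum_{i=0}^2|\Delta_h\chi_i^\theta|$, and so
\begin{equation}\label{eq:Y}
\|\chi_Y\|_{H^s}\le\|\Delta_h\chi_1^\theta\|_{H^s}+\|\Delta_h\chi_2^\theta\|_{H^s}.
\end{equation}
Split $\Delta_hU=z_1+z_2$ with $z_2:=\chi_Y\Delta_hU$. By \eqref{eq:cacc} for the sets $Y$ and $Y+h$, we have $\|z_2\|_{H^s}\le C\|\chi_Y\|_{H^s}$.

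Let $a_h$ be defined like $a$, with the kernel $\gamma(x+h,y+h)$. The function $z_1\in H^s$ vanishes outside $\Omega\cap(\Omega-h)$. It is therefore a test function both for the equation and for its translate by $h$. Subtracting the two gives
\begin{equation}\label{eq:test}
c\|z_1\|_{H^s}^2\le a_h(z_1,z_1)=\int(\Delta_hb)z_1\,dx-(a_h-a)(U,z_1)-a_h(z_2,z_1).
\end{equation}
The cut-off $K(x-y)$ is translation invariant. Thus \eqref{eq:A1} with $a_1=b_1=h$ yields
\[
|\gamma(x+h,y+h)-\gamma(x,y)|\le C\big(|h|+\chi_Y(x)+\chi_Y(y)\big)wK .
\]
We apply the Cauchy--Schwarz inequality, together with \eqref{eq:cacc} if $s>0$ and with the boundedness of $U$ if $s=0$. This gives $|(a_h-a)(U,z_1)|\le C(|h|+\|\chi_Y\|_{H^s})\|z_1\|_{H^s}$. From \eqref{eq:Y} and \eqref{eq:test} we conclude that
\begin{equation}\label{eq:diff}
\|\Delta_hU\|_{H^s}\le C\big(|h|+\|\Delta_hb\|_{H^s}+\|\Delta_h\chi_1^\theta\|_{H^s}+\|\Delta_h\chi_2^\theta\|_{H^s}\big).
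\end{equation}

\textbf{Regularity and continuity.} Let $n_r(g)^2:=\int_{|h|<r}\|\Delta_hg\|_{H^s}^2|h|^{-d-2(\tau-s)}\,dh$. By Plancherel's theorem, $\|g\|_{H^s}+n_1(g)$ is an equivalent norm on $H^\tau$. For $r\le1$, \eqref{eq:diff} gives
\[
n_r(U)\le C\big(r^{1-\tau+s}+n_r(b)+n_r(\chi_1^\theta)+n_r(\chi_2^\theta)\big).
\]
The choice $r=1$ bounds $U$ in $H^\tau$. Now let $\theta_k\to\theta$, with solutions $U^{(k)}$ and $U$. The corresponding functions $b$ and $\chi_i^{\theta_k}$ converge in $H^\tau$, so the right-hand side tends to $0$ as $r\to0$, uniformly in $k$. Since
\[
n_1(U^{(k)}-U)\le n_r(U^{(k)})+n_r(U)+C_r\|U^{(k)}-U\|_{H^s},
\]
we obtain $U^{(k)}\to U$ in $H^\tau$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:holder}}\label{app:holder}
\begin{proof}
The functions $\psi_{ij}$ are now smooth, and the representation \eqref{eq:terms} also holds for $m=3$. We expand $\Psi$ in a Fourier series in both variables, whose coefficients decay rapidly. For $l\ge1$ and smooth $G$ we have $\iint k_\eps^{(l)}G=(-1)^l\int\varrho_\eps(r-\delta)\partial_r^{l-1}S_r(G)\,dr$. So \eqref{eq:decay} gives, uniformly in $\eps$,
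\[
\Big|\iint k_\eps^{(l)}\Psi\,g\otimes h\Big|\le C\|g\|_{H^a}\|h\|_{H^b}\qquad\text{if }a,b\ge0\text{ and }a+b\ge l-2+2\sigma .
\]
Consider $m=3$. For $l=3$, both $\pi_1$ and $\pi_2$ are Lipschitz, and we take $a=b=\sigma+\frac12<1$. For $l=2$, one of them is Lipschitz. We take the exponent $2\sigma\le\frac12$ on its side and $0$ on the other. For $l\le1$ no smoothness is needed. Thus $\partial_\theta^3\B_\eps$ is uniformly bounded on $H^{\sigma+1/2}\times H^{\sigma+1/2}$. In the same way, $\partial^2_\theta\B_\eps$ is uniformly bounded on $H^{1/2}\times L^2$ and on $L^2\times H^{1/2}$.

Letting $\eps\to0$, we find that $\partial_\theta^2\B$ and $\partial_\theta\B$ are Lipschitz in $\theta$ on these respective spaces. By Lemma \ref{lem:horizon}, they are bounded on $H^\sigma\times H^\sigma$ and on $L^2\times L^2$. Complex interpolation of bilinear forms yields, for $\theta,\vartheta\in\U$,
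\begin{align}
\|\partial_\theta^2\B(\theta,g,h)-\partial_\theta^2\B(\vartheta,g,h)\|&\le C\|\theta-\vartheta\|^\alpha\|g\|_{H^\tau}\|h\|_{H^\tau},\label{eq:H1}\\
\|\partial_\theta\B(\theta,g,h)-\partial_\theta\B(\vartheta,g,h)\|&\le C\|\theta-\vartheta\|^{2\tau}\|g\|_{H^\tau}\|h\|_{L^2}.\label{eq:H2}
\end{align}
In \eqref{eq:H2} the roles of $g$ and $h$ may be exchanged, and $2\tau\ge\alpha$.

Form the functions \eqref{eq:pairs} with $u_\theta$ and $v_\theta$. They are bounded in $H^\tau$ and Lipschitz in $L^2$, by Lemma \ref{lem:reg} and Theorem \ref{thm:abstract}. Hence they are H\"older continuous in $H^\sigma$ with exponent $1-\sigma/\tau\ge\alpha$. Together with \eqref{eq:H1}, this shows that the contribution of the $\B_{ij}$ to $\G_{\theta\theta}$ is $\alpha$-H\"older.

In $\G_{\theta u}$ and $\G_{\theta v}$, each pair \eqref{eq:pairs} has one entry that does not contain the test function $z$. This entry is bounded in $H^\tau$, and the other is bounded in $L^2$ by $C\|z\|_{L^2}$. By \eqref{eq:H2}, Lemma \ref{lem:horizon}(i) and the Lipschitz continuity of $u_\theta,v_\theta$ in $H$, these contributions are $\alpha$-H\"older as well.

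The contributions of $\Rg_{ij}$, $F$ and $J$ are Lipschitz, because Lemma \ref{lem:basic}(i) and the proof of Lemma \ref{lem:regular} now give bounded third derivatives. By \eqref{eq:lin}, $\dot u_V$ and $\dot v_V$ are $\alpha$-H\"older in $H$, uniformly for $\|V\|\le1$. The first assertion follows from \eqref{eq:nonsym}, and the second from Example \ref{ex:kernels}.
\end{proof}
\end{document}
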